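# Limits of Decompression from Submatrix Spectra of Several Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decompression methods predict the spectrum of a matrix that is too large to form from the spectrum of a random principal submatrix. Each known method is valid only for a particular class of matrices, so it is natural to seek a general method that observes several submatrix sizes. We determine what this can achieve in the worst case, for Hermitian matrices with spectrum in $[0,1]$ and in the limit of large dimension.

Suppose that the submatrix spectral distributions are known exactly at $L$ distinct sampling ratios, each at most $1/2$, and that nothing else is known. For every continuous $f$, the optimal error for $n^{-1}\operatorname{tr}f(A)$ lies between $c\,E_{100L}(f)$ and $E_L(f)$, where $E_k(f)$ is the error of best approximation by polynomials of degree $k$. The optimal Wasserstein error is therefore $\Theta(1/L)$. At condition number $\kappa\ge2$, a small additive error $\varepsilon$ in the normalized log-determinant takes $\Theta(\sqrt\kappa\log(1/\varepsilon))$ sizes. The hard instances are direct sums of scaled random projections, each of which obeys free decompression. In contrast, two sizes can validate that method: if two limiting submatrix spectra are related by free compression, then free decompression is exact at every size.

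## 1 Introduction

Log-determinants, traces of inverses and spectral densities are often needed for matrices that can be neither stored nor multiplied by a vector. Ameli et al. (2025a) call such matrices *impalpable* and propose *free decompression* for them. The method computes the spectrum of one random principal submatrix and evolves its Stieltjes transform to the full dimension by a partial differential equation (PDE). Part of its appeal is the prospect of avoiding Krylov methods, whose iteration counts grow with the condition number (Ubaru et al., 2017).

Free decompression was first proposed for arbitrary matrices. Its authors have since pointed out that it needs a freeness hypothesis (Ameli et al., 2026a). They have also derived a different equation for covariance matrices, and observed that no single map between two sizes covers all generalized covariance matrices (Ameli et al., 2026b). To our knowledge, these are the closest negative results, and they concern one observed size. They leave open a remedy that is already used for log-determinants under a scaling law (Ameli et al., 2025b): observe several sizes and extrapolate the trend. Since each size supplies an entire probability measure, one might hope that a few sizes suffice.

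Other access models are better understood. The first $k$ moments determine a distribution on $[0,1]$ to Wasserstein error $\Theta(1/k)$ (Kong and Valiant, 2017), and moments can be estimated from sampled entries (Khetan and Oh, 2017; Chun et al., 2024). Lower bounds based on matching moments are known for random walks (Jin et al., 2023), linear sketches (Yang, 2026) and matrix–vector products (Musco et al., 2026). Those arguments limit the number of measurements. Here a constant fraction of the entries is sampled, and a lower bound must match *all* moments of *every* observed spectrum.

We show that this can be done at little cost. For Hermitian matrices with spectrum in $[0,1]$, in the limit of large dimension, we obtain three results.

**(I)** Take any two distributions $\nu,\nu'$ on $[0,1]$ with $100L$ common moments, and any $L$ sampling ratios at most $1/2$. We construct two matrix sequences whose submatrix spectra coincide at these ratios, while their full spectra differ by exactly $c(\nu-\nu')$, for an absolute constant $c>0$ (Theorem 1).

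**(II)** We deduce two-sided bounds on the optimal worst-case error of methods that see only these spectra. The bounds cover every continuous spectral function (Theorem 2) and the Wasserstein distance (Theorem 3). If ratios up to $\bar p<1$ may be chosen and $L\ge C(1-\bar p)^{-3/2}$, the optimal Wasserstein error has order $\sqrt{1-\bar p}/L$.

**(III)** We show that free decompression is exact at all sizes as soon as it is exact between two sizes, and we give a stable version of this statement (Theorem 4).

Section 2 sets up the model, Section 3 presents the construction and its consequences, and Section 4 treats validation. Section 5 discusses limitations. Appendix A lists the classical facts we use, and Appendices B–E contain the proofs.

## 2 Spectral Profiles

We write $\mu(f)=\int f\,d\mu$. The symbol $\|\cdot\|$ denotes the total variation norm of a measure, or the supremum norm of a function on $[0,1]$. Constants $c,C$ are positive and absolute unless stated otherwise.

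### 2.1 What Sampled Submatrices Reveal

Let $A$ be an $n\times n$ Hermitian matrix with spectrum in $[0,1]$. Let $S$ contain each index independently with probability $p\in(0,1]$, the *sampling ratio*, and let $A_S$ be the corresponding principal submatrix. Define a probability measure $\mu^A_p$ by

$$\mu_p^A(f)=\frac1{pn}\,\mathbb E\operatorname{tr}f(A_S).\tag{1}$$

Thus $\mu^A_1$ is the spectral distribution of $A$. A **profile** is a family $\mu=(\mu_p)_{0<p\le1}$ such that $\mu_p^{A_j}\to\mu_p$ weakly for every $p$, along some sequence of such matrices $A_j$.

The trace of $A_S^k$ is a sum over closed walks, each of which visits between $1$ and $k$ indices. Hence, for every profile and every $k\ge1$,

$$p\mapsto\mu_p(x^k)\ \text{ is a polynomial of degree at most }k-1.\tag{2}$$

By (2), convergence at rational $p$ implies convergence at all $p$, so a diagonal argument shows that limits of profiles are profiles. Taking direct sums shows that profiles form a convex set. Repeating a matrix along the diagonal does not change (1), so the dimensions may always be taken to tend to infinity.

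The profile is what is observed in large dimension. By interlacing, adding or removing an index changes the eigenvalue counting function by at most one. The Efron–Stein inequality then places the spectral distribution of a single sampled submatrix within $O_{\mathbb P}(n^{-1/2})$ of $\mu_p^A$ in the Wasserstein distance $W_1$, for fixed $p$. By coupling, the same holds for a uniform subset of size $\lfloor pn\rfloor$; see also Chatterjee and Ledoux (2009).

For distinct ratios $\mathbf p=(p_1,\dots,p_L)$, a *decompression method* is any map $\Psi$ of the data $\mu_{\mathbf p}=(\mu_{p_1},\dots,\mu_{p_L})$. Free and deformed decompression have $L=1$. The optimal worst-case errors are

$$\mathcal E(f;\mathbf p)=\inf_\Psi\sup_\mu|\Psi(\mu_{\mathbf p})-\mu_1(f)|,\qquad \mathcal W(\mathbf p)=\inf_\Psi\sup_\mu W_1\big(\Psi(\mu_{\mathbf p}),\mu_1\big).$$

Call two profiles *twins* if $\mu_{\mathbf p}=\mu'_{\mathbf p}$. With suprema taken over pairs of twins,

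$$\mathcal E(f;\mathbf p)=\tfrac12\sup|\mu_1(f)-\mu_1'(f)|,\qquad \tfrac12\sup W_1(\mu_1,\mu_1')\le\mathcal W(\mathbf p)\le\sup W_1(\mu_1,\mu_1').\tag{3}$$

### 2.2 Examples of Profiles

**Free Profiles.** Let $\nu$ be a probability measure on $[0,1]$. Its free compression $\nu^{\langle p\rangle}$ is the probability measure on $[0,1]$ with $R$-transform $R_\nu(pz)$. The family $(\nu^{\langle p\rangle})$ is the profile of Haar-rotated matrices with limiting spectrum $\nu$ (Voiculescu, 1991; Nica and Speicher, 1996). Free decompression is exact for these profiles.

**Projection Mixtures.** A Haar-random projection of rank $\lfloor\theta n\rfloor$ has as its profile the Wachter law $w_{p,\theta}$ (Wachter, 1980; Collins, 2005), given by

$$p\,w_{p,\theta}=(p-\theta)_+\delta_0+(p+\theta-1)_+\delta_1+\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t(1-t)}\mathbf 1_{[t_-,t_+]}\,dt,\tag{4}$$

where $t_\pm=p+\theta-2p\theta\pm2\sqrt{p(1-p)\theta(1-\theta)}$. For a finite signed measure $\Lambda$ on $[0,1]^2$, put

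$$\mu_p^\Lambda(f)=\iint f(yt)\,w_{p,\theta}(dt)\,\Lambda(dy,d\theta).$$

When $\Lambda$ is a probability measure, we call $\mu^\Lambda$ a **projection mixture**. Approximating $\Lambda$ by finitely supported measures shows that it is a profile. It is realized by block-diagonal matrices in which each block is a projection of relative rank $\theta$ multiplied by a scalar $y$.

**Signed Cycles.** For $N\ge3$, let $J_N^+$ be $\frac12I$ plus one quarter of the adjacency matrix of the $N$-cycle. Obtain $J_N^-$ by negating one edge. The eigenvalues are $\frac12+\frac12\cos(\pi j/N)$ for $0\le j<2N$, with $j$ even for $J_N^+$ and odd for $J_N^-$. The distribution functions of the two spectral distributions $\nu_N^\pm$ differ by $\pm1/N$ almost everywhere on $[0,1]$. Corresponding proper principal submatrices are conjugate by a diagonal sign matrix. Therefore

$$W_1(\nu_N^+,\nu_N^-)=\frac1N,\qquad \mu_p^{J_N^+}-\mu_p^{J_N^-}=p^{N-1}(\nu_N^+-\nu_N^-).\tag{5}$$

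By (2) and (5), the first $N-1$ moments of $\nu_N^+$ and $\nu_N^-$ agree.

## 3 Limits of Decompression

### 3.1 Tools from Orthogonal Polynomials

The construction rests on the fact that integrated Legendre polynomials separate the two parameters of the Wachter law. Let $P_m$ be the Legendre polynomial of degree $m$, and put

$$\ell_m(t)=P_m(1-2t),\qquad \phi_m(t)=\int_0^t\ell_m(s)\,ds.$$

**Proposition 1.** *For all $m\ge0$, $p\in(0,1]$ and $\theta\in[0,1]$, we have $p\,w_{p,\theta}(\phi_m)=\phi_m(p)\,\phi_m(\theta)$.*

This is Gegenbauer's product formula in different variables. Combined with a deconvolution in the scale $y$, it lets us prescribe the difference of two profiles.

**Proposition 2.** *Let $H$ be a real polynomial of degree at most $D$. Let $\sigma$ be a finite signed measure on $[0,1]$ that annihilates all polynomials of degree at most $D$. Then there is a signed measure $\Lambda$ on $[0,1]^2$, of total mass zero, such that*

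$$\mu_p^\Lambda=H(p)\,\sigma\quad\text{for all }p\in(0,1],\qquad \|\Lambda\|\le16(D+1)^5\,\|H\|\,\|\sigma\|.$$

Both propositions are proved in Appendix B. When $\deg H=D$, the hypothesis on $\sigma$ is forced by (2). So (2) is the only obstruction to realizing a small multiple of $H(p)\sigma$ as a difference of profiles.

### 3.2 Indistinguishable Matrices

Fix a largest admissible ratio $\bar p\in(0,1)$ and a number of sizes $L\ge1$. Set

$$q=1-\bar p,\qquad d=\lfloor4/\sqrt q\rfloor,\qquad K=20Ld.$$

For $\bar p=1/2$ this gives $K=100L$. Our main result, proved in Appendix C, hides any spectral feature that $K$ moments do not detect.

**Theorem 1.** *There is an absolute constant $c>0$ for which the following holds. Let $\nu,\nu'$ be probability measures on $[0,1]$ whose first $K$ moments agree. Then there is a projection mixture $\mu$ such that, for every $p_1,\dots,p_L\in(0,\bar p]$, repetitions allowed, there are projection mixtures $\mu^+$ and $\mu^-$ with*

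$$\mu_p^\pm=\mu_p\pm c\,q^{5/2}H(p)\,(\nu-\nu')\qquad\text{for all }p\in(0,1].$$

*Here $H$ is a polynomial divisible by $\prod_{i}(p-p_i)$, and $H(1)=1$.*

The amplitude $cq^{5/2}$ does not decay with $L$. Because $\mu$ is chosen before the ratios, the theorem also defeats deterministic methods that choose each ratio after seeing the earlier spectra: run the method on $\mu$, and then construct $\mu^\pm$.

Taking all $p_i$ equal matches the spectrum and its first $L-1$ derivatives in $p$ at one ratio, moment by moment. Hence no uniquely solvable initial-value problem of finite order in the matrix size can govern the spectral distributions of all matrices.

Let $E_k(f)$ be the least value of $\|f-g\|$ over polynomials $g$ of degree at most $k$.

**Theorem 2.** *For every continuous $f:[0,1]\to\mathbb R$ and all distinct $p_1,\dots,p_L\in(0,\bar p]$,*

$$c\,q^{5/2}E_K(f)\le\mathcal E(f;\mathbf p)\le E_L(f).$$

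The upper bound uses only the first $L$ moments of each observed spectrum. For fixed $\bar p$, all the remaining information improves on it by at most a constant factor in the degree and a constant factor in the error.

An affine change of variable transfers the theorem to any spectral interval. This gives the cost of the two invariants that motivated free decompression.

**Corollary 1.** *There is an absolute $\varepsilon_0>0$ such that the following holds for $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$. For matrices with spectrum in $[1/\kappa,1]$, the number of distinct ratios in $(0,1/2]$ that is necessary and sufficient to determine the limit of $n^{-1}\log\det A$ within $\varepsilon$, in the worst case, is*

$$\Theta\big(\sqrt\kappa\,\log(1/\varepsilon)\big).$$

*The same holds for determining the limit of $n^{-1}\operatorname{tr}A^{-1}$ within $\varepsilon\kappa$.*

The factor $\sqrt\kappa$ in the iteration count of Krylov methods thus reappears as the number of submatrix sizes. Theorem 2 and Corollary 1 are also proved in Appendix C. For the whole distribution, Appendix D gives the sharp rate in $L$ and, for large $L$, in $\bar p$.

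**Theorem 3.** *(a) For any $L$ distinct ratios in $(0,1/2]$, we have $c/L\le\mathcal W(\mathbf p)\le2/(L+1)$.*

*(b) There is an absolute constant $C'$ such that, for every $\bar p\in(0,1)$ and $L\ge C'(1-\bar p)^{-3/2}$,*

$$c\,\frac{\sqrt{1-\bar p}}{L}\le\inf_{p_1,\dots,p_L\le\bar p}\mathcal W(\mathbf p)\le C\,\frac{\sqrt{1-\bar p}}{L}.$$

### 3.3 Heuristic Motivation

This subsection is informal and is not used in the proofs. Proposition 2 reduces the problem to finding a bounded polynomial with $L$ prescribed zeros in $[0,\bar p]$ and value one at $p=1$. In the angle $\alpha$ defined by $p=\cos^2\alpha$, the unobserved range has width about $\sqrt q$, so the degree should be about $L/\sqrt q$. The same square root appears in the approximate degree of Boolean functions (Nisan and Szegedy, 1994). A rapidly oscillating polynomial would lose a power of $L$ in Proposition 2. We avoid the loss by using one that stays close to a fixed smooth function.

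The measures $\Lambda$ resemble the "ghosts" of tomography, which are invisible in finitely many projections (Logan, 1975). Separating variables and then inverting a multiplicative convolution follows the pattern of Cormack (1963). The passage from matching moments to polynomial approximation is standard in statistics (Wu and Yang, 2016).

## 4 Validating Free Decompression

Ameli et al. (2026b) note the lack of numerical tools for checking the hypothesis behind free decompression. A natural check is to predict the spectrum of one small submatrix from another. Theorem 1 might suggest that passing this check says little about the full matrix. In fact, free profiles have no twins once two sizes are observed.

**Theorem 4.** *Let $0<a<b<1$, and let $\mu$ be any profile.*

*(a) If $\mu_a=\mu_b^{\langle a/b\rangle}$, then $\mu_p=\mu_1^{\langle p\rangle}$ for all $p\in(0,1]$. In particular, $R_{\mu_1}(z)=R_{\mu_b}(z/b)$.*

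*(b) Let $\nu$ be a probability measure on $[0,1]$ and let $0<\delta\le1/2$. If $W_1(\mu_p,\nu^{\langle p\rangle})\le\delta$ for $p=a$ and $p=b$, then*

$$\sup_{0<p\le1}W_1(\mu_p,\nu^{\langle p\rangle})\le\frac{C_{a,b}}{\log(1/\delta)},$$

*where $C_{a,b}$ depends only on $a$ and $b$.*

No invariance or randomness of the matrix is assumed. Since $(\mu_p^A)$ is itself a profile, part (b) applies to every finite matrix with spectrum in $[0,1]$. One size is not enough, because a diagonal matrix has the same measure $\mu_p$ at every ratio, and this measure is arbitrary.

The proof, in Appendix E, uses a log-determinant that is monotone along the characteristic lines of the free decompression PDE for every profile, and constant for a free one. Monotonicity comes from the classical unbiasedness of subsampled determinants, as used by Dereziński and Mahoney (2019). One-sided logarithmic comparisons also appear in the rigidity results of Xie (2026) for Marchenko–Pastur laws.

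## 5 Conclusion

When the sampling ratios stay away from one and only the spectral interval is known, the limiting spectrum at each submatrix size is worth a bounded number of moments in the worst case. Better guarantees for decompression must therefore rest on structure in the matrix, or on information beyond submatrix spectra. For free decompression, the required structure can be confirmed from two sizes.

**Limitations.** The lower bounds concern limiting spectral distributions. In finite dimension they apply, for all large $n$, to methods that must tolerate a fixed and arbitrarily small $W_1$ error in their inputs. They do not cover methods that use entries, eigenvectors or fine eigenvalue statistics, or that choose their ratios at random. They count sizes and not entries, since smaller submatrices can be cut from the largest one.

The upper bounds in Theorems 2 and 3 assume exact data, and we make no claim about their numerical stability. We have not optimized the constant in $K$ or the exponent $5/2$. Theorem 3(b) leaves open the dependence on $\bar p$ for smaller $L$, and we do not claim that the rate in Theorem 4(b) is optimal.

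## Appendix A. Notation and Classical Facts

We write $T_j$ for the Chebyshev polynomial of the first kind. Facts (F1)–(F4) can be found in Achieser (1956), Cheney (1966) and Rivlin (1990). All are stated on $[0,1]$.

**(F1) Duality.** For continuous $f$, the number $E_k(f)$ is the maximum of $\sigma(f)$ over signed measures with $\|\sigma\|\le1$ that annihilate polynomials of degree at most $k$. It is attained by a multiple of a divided difference at $k+2$ distinct points. Equivalently, $2E_k(f)$ is the maximum of $\nu(f)-\nu'(f)$ over probability measures with $k$ common moments.

**(F2) Jackson's theorem.** If $f$ is $1$-Lipschitz, then $E_k(f)\le1/(k+1)$.

**(F3) Markov's inequality.** If $\deg g\le k$, then $\|g^{(j)}\|\le2^jk^{2j}\|g\|/(2j-1)!!$.

**(F4) Chebyshev's formula.** For $s>0$, with $v(s)=2\operatorname{arsinh}\sqrt s$,

$$E_k\Big(\frac1{x+s}\Big)=\frac{e^{-kv(s)}}{2s(1+s)}.$$

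**(F5) Gegenbauer's product formula** (DLMF, §18.17, with parameter $3/2$). Let $G_j=P_{j+1}'/P_{j+1}'(1)$. For $a,b\in[-1,1]$,

$$G_j(a)G_j(b)=\frac2\pi\int_{-1}^1G_j\big(ab+\xi\sqrt{1-a^2}\sqrt{1-b^2}\big)\sqrt{1-\xi^2}\,d\xi.$$

**(F6) The $R$-transform** (Mingo and Speicher, 2017, Chapter 3). For a probability measure $\rho$ on $[0,1]$, the function $R_\rho$ is analytic on $|u|<1/6$. For $0<u<1/6$, the point $z=1/u+R_\rho(u)$ exceeds $1$ and satisfies $\rho\big(1/(z-x)\big)=u$. Since then $1/z\le u\le1/(z-1)$, we have $R_\rho(u)\in[0,1]$.

## Appendix B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For $m=0$, the claim says that $w_{p,\theta}$ has mean $\theta$, which follows from (2). Let $m\ge1$. Legendre's equation reads $(t(1-t)\ell_m')'=-m(m+1)\ell_m$, and $P_m'(1)=m(m+1)/2$. Hence

$$\phi_m(t)=t(1-t)\,G_{m-1}(1-2t).$$

The atoms in (4) therefore contribute nothing, and

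$$p\,w_{p,\theta}(\phi_m)=\frac1{2\pi}\int_{t_-}^{t_+}G_{m-1}(1-2t)\sqrt{(t_+-t)(t-t_-)}\,dt.$$

Put $a=1-2p$ and $b=1-2\theta$, and substitute $1-2t=ab+\xi\sqrt{1-a^2}\sqrt{1-b^2}$. The right side becomes $p(1-p)\theta(1-\theta)$ times the right side of (F5) with $j=m-1$. It therefore equals $\phi_m(p)\phi_m(\theta)$. If $t_-=t_+$, both sides vanish. ∎

Define a signed measure on $(0,1]$ by

$$\omega_m=\ell_m(1)\,\delta_1-\ell_m'(t)\,dt.$$

The polynomial $\ell_m$ is bounded by one and has at most $m$ intervals of strict monotonicity, so $\|\omega_m\|\le2m+1$. For a polynomial $g$ with $g(0)=0$, integration by parts gives $\omega_m(g)=\int_0^1g'\ell_m$. Orthogonality of the $\ell_m$ then yields

$$\omega_m(\phi_j)=\frac{\mathbf 1_{j=m}}{2m+1},\qquad g=\sum_{m<\deg g}(2m+1)\,\omega_m(g)\,\phi_m.\tag{6}$$

Expand $g$ by (6), apply Proposition 1, and integrate in $\theta$. This gives

$$\int p\,w_{p,\theta}(g)\,\omega_m(d\theta)=\omega_m(g)\,\phi_m(p)\qquad\text{whenever }g(0)=0.\tag{7}$$

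Rodrigues' formula and repeated integration by parts give, for $\Re z>m$,

$$\omega_m(t^z)=z\int_0^1t^{z-1}\ell_m(t)\,dt=\prod_{j=1}^m\frac{j-z}{j+z}.\tag{8}$$

The outer expressions in (8) are analytic for $\Re z>-1$, so they agree there. In particular, $\omega_m(t^z)\,\omega_m(t^{-z})=1$ for imaginary $z$. This makes multiplicative convolution with $\omega_m$ cheap to invert.

**Lemma 1.** *Let $\sigma$ be a finite signed measure on $[0,1]$ that annihilates polynomials of degree at most $m$. There is a signed measure $\lambda_m$ on $[0,1]$, of total mass zero, such that $\|\lambda_m\|\le(2m+1)\|\sigma\|$ and*

$$\lambda_m(y^k)\,\omega_m(t^k)=\sigma(x^k)\qquad\text{for all }k\ge1.$$

*Proof.* Let $\lambda_m$ be the image of $\sigma\otimes\omega_m$ under $(x,t)\mapsto x/t$. This is a measure on $[0,\infty)$ with total mass zero and the stated norm bound. On $(1,\infty)$ it has density

$$y\mapsto-\int\frac{x}{y^2}\,\ell_m'\Big(\frac xy\Big)\,\sigma(dx).$$

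The integrand is a polynomial in $x$ of degree at most $m$, so the density vanishes. Hence $\lambda_m$ is supported in $[0,1]$.

Now discard the atoms of $\sigma$ and $\lambda_m$ at zero, which does not affect moments of order $k\ge1$. For imaginary $z$, equation (8) gives

$$\lambda_m(y^z)\,\omega_m(t^z)=\sigma(x^z)\,\omega_m(t^{-z})\,\omega_m(t^z)=\sigma(x^z).$$

By uniqueness of the Fourier transform in the variable $\log x$, the image of $\lambda_m\otimes\omega_m$ under $(y,t)\mapsto yt$ is $\sigma$. Taking $k$th moments completes the proof. ∎

*Proof of Proposition 2.* Let $Q(p)=pH(p)$. With $\lambda_m$ from Lemma 1, put

$$\Lambda=\sum_{m=0}^{D}(2m+1)\,\omega_m(Q)\;\lambda_m(dy)\,\omega_m(d\theta).$$

This measure has total mass zero. Its norm is at most

$$\sum_{m=0}^D(2m+1)^4\,\|H\|\,\|\sigma\|\le16(D+1)^5\,\|H\|\,\|\sigma\|.$$

For $k\ge1$, we apply (7), Lemma 1 and (6) in turn to obtain

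$$p\,\mu_p^\Lambda(x^k)=\sum_{m=0}^D(2m+1)\,\omega_m(Q)\,\lambda_m(y^k)\,\omega_m(t^k)\,\phi_m(p)=Q(p)\,\sigma(x^k).$$

For $k=0$, the outer expressions both vanish. Moments determine a signed measure on $[0,1]$, so $\mu_p^\Lambda=H(p)\sigma$. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

We first construct a polynomial with prescribed zeros whose smoothness does not depend on their number.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For all $u_1,\dots,u_L\in[0,1/16]$, repetitions allowed, there is a real polynomial $\chi$ of degree at most $20L$, divisible by $\prod_i(u-u_i)$, such that $\chi(1)=1$ and $\|\chi^{(j)}\|\le C_0$ for $0\le j\le7$.*

*Proof.* Let $h(u)=(2u-1)_+^8$ and $M=20L$. Consider the Bernstein polynomial

$$B(u)=\sum_{i=0}^M h(i/M)\binom Mi u^i(1-u)^{M-i}.$$

We have $B(1)=1$. On $[0,1]$, the derivative $B^{(j)}$ is $M!/(M-j)!$ times an average of $j$th differences of $h$ with step $1/M$. Hence $\|B^{(j)}\|\le\|h^{(j)}\|$ for $j\le7$.

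Only terms with $i>M/2$ appear in $B$. So, on the complex circle $|u|=1/8$,

$$|B(u)|\le2^M\Big(\frac18\cdot\frac98\Big)^{M/2}=\Big(\frac34\Big)^{20L}\le256^{-L}.$$

Each $u_i$ is at distance at least $1/16$ from this circle. For $k\le L$, the divided differences of $B$ therefore satisfy

$$\big|B[u_1,\dots,u_k]\big|=\left|\frac1{2\pi \mathrm i}\oint_{|u|=1/8}\frac{B(u)\,du}{\prod_{i\le k}(u-u_i)}\right|\le16^{-L}.$$

The Hermite interpolant of $B$ at the points $u_i$ is

$$I(u)=\sum_{k=1}^LB[u_1,\dots,u_k]\prod_{i<k}(u-u_i).$$

It satisfies $\|I^{(j)}\|\le L^{j+1}16^{-L}$. This is bounded uniformly in $L$ for $j\le7$, and it gives $|I(1)|\le1/16$. Take $\chi=(B-I)/(1-I(1))$. ∎

*Proof of Theorem 1.*

*Step 1. The polynomial $H$.* Define the Fejér polynomial $F$, of degree $d$, by

$$F(\cos^2\alpha)=\left(\frac{\sin((d+1)\alpha)}{(d+1)\sin\alpha}\right)^2.$$

It maps $[0,1]$ into itself, and $F(1)=1$. For $p\le\bar p$ we have $F(p)\le1/((d+1)^2q)\le1/16$. Apply Lemma 2 with $u_i=F(p_i)$, and put $H=\chi\circ F$. Then $H(1)=1$. Moreover, $H$ is divisible by $\prod_i(F(p)-F(p_i))$, and hence by $\prod_i(p-p_i)$.

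*Step 2. Expansion in a fixed family.* Write $\chi(u)=\sum_{j=0}^{20L}a_jT_j(2u-1)$. The $a_j$ are the cosine coefficients of $\alpha\mapsto\chi((1+\cos\alpha)/2)$. This function and its first seven derivatives are bounded by an absolute constant. Therefore $|a_j|\le C_1(j+1)^{-7}$, with $C_1$ absolute. Thus

$$H=\sum_{j=0}^{20L}a_jH_j,\qquad H_j=T_j(2F-1).$$

The polynomials $H_j$ do not depend on the ratios. They satisfy $\|H_j\|\le1$ and $\deg H_j\le jd\le K$.

*Step 3. The profiles.* Apply Proposition 2 to $H_j$ and $\sigma=\nu-\nu'$, with $D=jd$. We obtain measures $\Lambda_j$ of total mass zero such that $\mu_p^{\Lambda_j}=H_j(p)\sigma$ and $\|\Lambda_j\|\le32(j+1)^5d^5$. The positive measure

$$\Gamma=C_1\sum_{j=0}^{20L}(j+1)^{-7}\,|\Lambda_j|$$

does not depend on the ratios, and $\|\Gamma\|\le64C_1d^5\le2^{16}C_1q^{-5/2}$. Put $c=1/(2^{16}C_1)$ and $\eta=cq^{5/2}$, so that $\eta\|\Gamma\|\le1$. Define

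$$\Lambda^0=\eta\Gamma+(1-\eta\|\Gamma\|)\,\delta_{(0,0)},\qquad\Lambda^\pm=\Lambda^0\pm\eta\sum_ja_j\Lambda_j.$$

Since $|\sum_ja_j\Lambda_j|\le\Gamma$, all three are probability measures. The projection mixtures $\mu=\mu^{\Lambda^0}$ and $\mu^\pm=\mu^{\Lambda^\pm}$ have the required properties. ∎

*Proof of Theorem 2.* Let $\mu,\mu'$ be twins. For $1\le k\le L$, the function $\mu_p(x^k)-\mu_p'(x^k)$ is a polynomial in $p$ of degree less than $L$, by (2). It has $L$ zeros, so it vanishes identically. Thus $\mu_1$ and $\mu_1'$ share $L$ moments, and (F1) and (3) give the upper bound.

For the lower bound, use (F1) to choose $\nu,\nu'$ with $K$ common moments and $\nu(f)-\nu'(f)=2E_K(f)$. Theorem 1 gives twins with $\mu_1^+(f)-\mu_1^-(f)=4cq^{5/2}E_K(f)$. Now apply (3). ∎

*Proof of Corollary 1.* Put $\gamma=1/(\kappa-1)\le1$ and write $A=(A'+\gamma I)/(1+\gamma)$, where $A'$ has spectrum in $[0,1]$. Let $v_0=v(\gamma)$, which has order $\kappa^{-1/2}$.

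The inverse corresponds to the function $(1+\gamma)/(x+\gamma)$. By (F4), its approximation error at degree $k$ is $\frac{\kappa-1}2e^{-kv_0}$. Theorem 2 with $K=100L$ gives the claim for the inverse.

Up to an additive constant, the log-determinant corresponds to $f(x)=\log(x+\gamma)$. If $\sigma$ has total mass zero, then

$$\sigma(f)=-\int_\gamma^\infty\sigma\Big(\frac1{x+s}\Big)\,ds.\tag{9}$$

Combining (9) with (F1) and (F4), and substituting $s=\sinh^2(v/2)$, we find

$$E_k(f)\le\int_\gamma^\infty\frac{e^{-kv(s)}}{2s(1+s)}\,ds=\int_{v_0}^\infty\frac{e^{-kv}}{\sinh v}\,dv\le\frac{e^{-kv_0}}{kv_0}.$$

So $L=\lceil\log(1/\varepsilon)/v_0\rceil$ ratios suffice when $\varepsilon\le1/e$.

Conversely, let $\sigma$ be the extremal divided difference in (F1) for $1/(x+2\gamma)$, with nodes $x_i$. Then $\sigma(1/(x+s))$ is a constant multiple of $\prod_i(x_i+s)^{-1}$. It has constant sign, and its modulus decreases in $s$. Keeping only the range $[\gamma,2\gamma]$ in (9) gives

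$$E_k(f)\ge\gamma\,E_k\Big(\frac1{x+2\gamma}\Big)=\frac{e^{-kv(2\gamma)}}{4(1+2\gamma)}\ge\frac{e^{-2kv_0}}{12}.$$

By Theorem 2, error at most $\varepsilon$ forces $c'e^{-200Lv_0}\le\varepsilon$ for an absolute $c'\in(0,1)$. When $\varepsilon\le c'^2$, this gives $L\ge\log(1/\varepsilon)/(400v_0)$. ∎

## Appendix D. Proof of Theorem 3

*Part (a).* Twins share $L$ moments at $p=1$. By (F2) and Kantorovich duality, their full spectra are within $2/(L+1)$ in $W_1$. This bound holds for any $L$ distinct ratios.

For the lower bound, apply Theorem 1 with $\bar p=1/2$ to the measures $\nu_N^\pm$, where $N=100L+1$. By (5), the resulting twins satisfy $W_1(\mu_1^+,\mu_1^-)=2cq^{5/2}/N$. Now apply (3).

*Part (b), upper bound.* If $q\ge1/2$, the bound $2/(L+1)$ suffices. Otherwise choose distinct ratios in $[1-2q,1-q]$, and let $k=\lfloor L/(6\sqrt q)\rfloor$.

Let $f$ be $1$-Lipschitz, normalized so that $\|f\|\le1/2$. Its best approximation $g$ of degree $k$ satisfies $\|g\|\le1$. For twins $\mu,\mu'$, the function $V(p)=\mu_p(g)-\mu'_p(g)$ is a polynomial of degree at most $k$ with $\|V\|\le2$, and it vanishes at the $L$ ratios. The interpolation remainder formula and (F3) give

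$$|V(1)|\le\frac{(2q)^L}{L!}\|V^{(L)}\|\le\frac{2(8qk^2)^L}{(2L)!}\le2\Big(\frac{2e^2qk^2}{L^2}\Big)^L\le2^{1-L}.$$

By (F2), it follows that $W_1(\mu_1,\mu_1')\le12\sqrt q/L+2^{1-L}$. When $L\ge q^{-3/2}$ we have $\sqrt q/L\ge L^{-4/3}$, so the second term is $O(\sqrt q/L)$.

*Part (b), lower bound.* Theorem 1 alone would lose the factor $q^{5/2}$. We instead let signed cycles carry the main term, and use projections only for a small correction.

Let $H=\chi\circ F$ be the polynomial from the proof of Theorem 1. Applying (F3) to $F-\frac12$ gives $\|F'\|\le d^2$, so $|1-H(p)|\le C_0d^2(1-p)$. Put

$$Z=1-(1-H)^{12},\qquad M=12K,\qquad N=2M+1.$$

Then $Z$ has degree at most $M$ and vanishes at the ratios. Also $Z(1)=1$ and $\|Z\|\le C$.

Let $X+2M$ be binomial with parameters $4M$ and $1/2$. Substituting $p=\cos^2(\alpha/2)$ shows that $p^{2M}=\mathbb E\,T_{|X|}(2p-1)$. Let $g(p)$ be the same expectation restricted to the event $|X|\le M$. Then $\deg g\le M$, and Hoeffding's inequality gives $\|g-p^{2M}\|\le2e^{-M/2}$. In particular, $g(1)\ge1/2$.

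The polynomial $Y=gZ-p^{2M}$ has degree at most $N-1$. Since $p^{2M}(1-p)^{12}\le(6/M)^{12}$ on $[0,1]$,

$$\|Y\|\le\|g-p^{2M}\|\,\|Z\|+\|p^{2M}(1-H)^{12}\|\le C\big(e^{-M/2}+(d^2/M)^{12}\big).$$

If $C'\ge64$, then $L\ge d^3$, so $M\ge d^4$ and $\|Y\|\le CM^{-6}$.

Apply Proposition 2 to $Y$ and $\sigma=\nu_N^+-\nu_N^-$, with $D=N-1$. The resulting measure satisfies $\|\Lambda\|\le32N^5\|Y\|\le C/M$, which is at most one when $C'$ is large. Its positive and negative parts have equal mass. Add the same multiple of $\delta_{(0,0)}$ to each, to obtain probability measures $\Lambda^\pm$ with $\Lambda^+-\Lambda^-=\Lambda$. Define the profiles

$$\mu^\pm=\tfrac12\big(\mu^{J_N^\pm}+\mu^{\Lambda^\pm}\big).$$

By (5),

$$\mu_p^+-\mu_p^-=\tfrac12\big(p^{2M}+Y(p)\big)\sigma=\tfrac12\,g(p)Z(p)\,\sigma.$$

So $\mu^+$ and $\mu^-$ are twins, and $W_1(\mu_1^+,\mu_1^-)\ge1/(4N)$. Since $N=480Ld+1\le1921L/\sqrt q$, the bound follows from (3). ∎

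## Appendix E. Proof of Theorem 4

We prove both parts together. Let $\rho$ be a probability measure on $[0,1]$, and write $\rho_p=\rho^{\langle p/b\rangle}$ for $p\le b$. Assume that $W_1(\mu_p,\rho_p)\le\delta$ for $p=a$ and $p=b$. Part (a) is the case $\rho=\mu_b$ and $\delta=0$. Part (b) is the case $\rho=\nu^{\langle b\rangle}$.

Fix $0<v<a/6$, and put $r(v)=R_\rho(v/b)$, which lies in $[0,1]$ by (F6). For $p\in[a,b]$ and a measure $\tau$ on $[0,1]$, define

$$z_p=\frac pv+r(v),\qquad \Phi_p(\tau)=p\int\log\Big(1+\frac{v\,(r(v)-x)}p\Big)\tau(dx)=p\int\log\Big(\frac vp\,(z_p-x)\Big)\tau(dx).$$

*Step 1. The function $p\mapsto\Phi_p(\mu_p)$ is nondecreasing.* By weak convergence, it suffices to treat a single matrix $A$. Put $B=v(r(v)I-A)$, whose operator norm is less than $a$. Then

$$\Phi_p(\mu_p^A)=\frac1n\,\mathbb E\log\det(I+B_S/p),\qquad \det(I+B_S/p)=\sum_{T\subseteq S}p^{-|T|}\det B_T>0.$$

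For $p<p'$, obtain the sample $S$ at ratio $p$ from the sample $S'$ at ratio $p'$ by keeping each index with probability $p/p'$. The expansion above gives

$$\mathbb E\big[\det(I+B_S/p)\,\big|\,S'\big]=\det(I+B_{S'}/p').$$

Jensen's inequality now proves the claim.

*Step 2. The function $p\mapsto\Phi_p(\rho_p)$ is constant.* We have $R_{\rho_p}(v/p)=r(v)$ and $v/p<1/6$. So (F6) gives $\rho_p\big(1/(z_p-x)\big)=v/p$. Differentiating in $v$,

$$\frac{\partial}{\partial v}\Phi_p(\rho_p)=\frac pv+v\Big(-\frac p{v^2}+r'(v)\Big)=v\,r'(v).$$

This does not depend on $p$, and $\Phi_p(\rho_p)\to0$ as $v\to0$. The claim follows.

*Step 3. Intermediate ratios.* Let $\sigma_p=\mu_p-\rho_p$. By Steps 1 and 2, the quantity $p\,\sigma_p(\log(z_p-x))$ is nondecreasing on $[a,b]$. Since $z_p>6$, the integrand is $1$-Lipschitz in $x$. The quantity therefore has modulus at most $\delta$ at both endpoints, and hence on all of $[a,b]$.

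Now fix $p\in[a,b]$. As $v$ ranges over $(0,a/6)$, the point $z_p$ covers $[7/a,\infty)$. Consequently, the function

$$h(s)=\sigma_p\big(\log(1-sx)\big)=-\sum_{k\ge1}\frac{\sigma_p(x^k)}k\,s^k$$

satisfies $|h|\le\delta/a$ on $[0,a/7]$. It is also analytic and bounded by one on $|s|\le1/2$, because $|\sigma_p(x^k)|\le1$.

Apply the two-constants theorem to this disc, slit along $[0,a/7]$. Let $\beta=\beta(a)>0$ be the least harmonic measure of the slit seen from the circle $|s|=1/4$. Then $|h|\le(\delta/a)^\beta$ on that circle. Cauchy's estimate gives

$$|\sigma_p(x^k)|\le k\,4^k(\delta/a)^\beta\qquad\text{for all }p\in[a,b]\text{ and }k\ge1.$$

*Step 4. All ratios.* The $j$th free cumulant of $\rho_p$ is $(p/b)^{j-1}$ times that of $\rho$. The moment–cumulant formula therefore expresses $\rho_p(x^k)$ as a polynomial $M_k(p)$ of degree less than $k$, which we now regard as defined for all $p$. By (2), the difference $\mu_p(x^k)-M_k(p)$ also has degree less than $k$.

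By Chebyshev's extremal property, such a polynomial is bounded on $[0,1]$ by $(4/(b-a))^k$ times its maximum modulus on $[a,b]$. Hence there is a constant $C_2\ge1$, depending only on $a$ and $b$, such that

$$|\mu_p(x^k)-M_k(p)|\le C_2^k\,\delta^\beta\qquad\text{for all }p\in(0,1]\text{ and }k\ge1.\tag{10}$$

In part (a) we have $\delta=0$. Then (10) says that $R_{\mu_p}(z)=R_{\mu_b}(pz/b)$ for every $p\in(0,1]$, which is the assertion.

In part (b) we have $M_k(p)=\nu^{\langle p\rangle}(x^k)$ for every $p\in(0,1]$. Let $f$ be $1$-Lipschitz with $\|f\|\le1/2$, and let $g$ be its best approximation of degree $k$. Then $\|g\|\le1$, so the Chebyshev coefficients of $g$ have modulus at most $2$. The absolute values of the monomial coefficients of $T_j(2x-1)$ sum to $T_j(3)\le6^j$, so those of $g$ sum to at most $3\cdot6^k$. By (F2) and (10),

$$W_1(\mu_p,\nu^{\langle p\rangle})\le\frac2{k+1}+3\,(6C_2)^k\,\delta^\beta.$$

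Choose $k=\lfloor\beta\log(1/\delta)/(2\log(6C_2))\rfloor$. The second term is then at most $3\delta^{\beta/2}$, and the sum is at most $C_{a,b}/\log(1/\delta)$. ∎
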